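\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cM}{\mathcal M}

\title{\bfseries Best-item Learning with Item-Specific Noise:\\ Thresholds in Subset Size and Ranking Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PAC learning of the best of $n$ items from top-$m$ rankings of adaptively chosen subsets, in random utility models where each item has its own unknown noise distribution. Items are valued by their median utilities. With identically distributed noise, pairwise comparisons are known to suffice. With item-specific noise, we show that the feedback determines whether learning is possible at all. Suppose the noise distribution functions have $s$ bounded derivatives and positive density near the medians, and let $\omega=\epsilon^{-1/s}$. Subsets of size $\Theta(\omega)$ are necessary and sufficient to find an $\epsilon$-optimal item with confidence $1-\delta$. Above this size the minimax sample complexity is of order
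\[
\frac1{\epsilon^2}\Big(\frac nm\ln\frac1\delta+\ln n\Big)\Big(1+\frac1\omega\, e^{\Theta(\min\{\omega,\ \omega^2/m\})}\Big).
\]
If every subset must have exactly $k$ items, there are two sharp thresholds in $m/k$. Below $1-1/\sqrt2\approx0.293$ the best item is not identifiable, however large $k$ is. Between $1-1/\sqrt2$ and $1/2$ it is identifiable in large pools, at a cost exponential in $k$. Above $1/2$ the displayed rate holds again.
\end{abstract}

\section{Introduction}

A random utility model (RUM) explains a choice or a ranking as the result of sorting noisy utilities \citep{Thurstone27}. A learner who wants the best item can offer subsets of $k$ items and observe the $m$ highest-ranked ones. Large subsets and long rankings demand more of the respondent, so it matters what they gain over pairwise comparisons.

For the Plackett--Luce model the gain is limited. Up to logarithmic factors, an $\epsilon$-optimal item costs $\frac{n}{m\epsilon^2}\ln\frac1\delta$ rounds, whatever $k$ is \citep{SG19}. \citet{SG20} asked what happens in general RUMs. They obtained an upper bound of the same form for independent and identically distributed (iid) noise, under a condition on the \emph{advantage ratio} $\Pr(i|S)/\Pr(j|S)$ of winning probabilities. Their method breaks the feedback into pairwise wins.

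That method relies on all items sharing one noise law, so that the better of two items wins more often in every subset. Real items need not behave this way: one product is dependable, another divides opinion, and a third occasionally fails badly. We keep independence, give each item an unknown noise law from a nonparametric class, and determine the resulting complexity. The roles of $k$ and $m$ turn out to be very different from the iid case.

\textbf{Our contributions:} Let $s$ be the smoothness of the noise distribution functions and let $\omega=\epsilon^{-1/s}$.

First suppose that subsets of any size up to $k$ may be played. If $k\le c\omega$, no algorithm finds an $\epsilon$-optimal item. If $k\ge C\omega$, the sample complexity is the one displayed in the abstract, for all $n\ge k\ge m$ (Theorems~\ref{thm:ub} and~\ref{thm:lb}). The upper and lower bounds differ only in constants, in front and in the exponent. Winner feedback therefore costs a factor $e^{\Theta(\omega)}$. Rankings of length $\Omega(\omega^2/\ln\omega)$ are necessary for a polynomial dependence on $1/\epsilon$, and a large enough constant times this length already recovers the Plackett--Luce rate.

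Next suppose, as in \citet{SG20}, that every subset has exactly $k$ items. The behaviour is then governed by the fraction $m/k$ of the ranking that is revealed (Theorems~\ref{thm:fixub} and~\ref{thm:fixlb}). For $k\ge C\omega$ and $m/k$ bounded away from the two thresholds, it is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Revealed fraction & Minimax sample complexity\\
\midrule
$m/k<1-1/\sqrt2$ & infinite, already at a constant accuracy\\
$1-1/\sqrt2<m/k<1/2$ & $e^{\Theta(k)}\,\frac n{\epsilon^2}\ln\frac1\delta$ \quad (upper bound for $n\ge k^{s+4}$)\\
$m/k>1/2$ & as with variable subset sizes\\
\bottomrule
\end{tabular}
\end{center}
The threshold $1/2$ is where the revealed part of the ranking reaches the median. The lower threshold is less expected. The top $30\%$ of long rankings determines the best item to any accuracy, and the top $29\%$ does not.

The algorithms use some of the items as a measuring scale for the others. An item's rank among $r$ such references locates its utility only to within $1/\sqrt r$. We construct a statistic with resolution $1/r$, although the references have different and unknown distributions.

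\textbf{Related Work:} The closest work is \citet{SG20}, whose learning protocol we adopt. For a common noise law, \citet{VY17} study the effect of subset size on parameter estimation. \citet{AMM26} compare winner and full-ranking feedback for recovering a ranking under log-concave noise. \citet{GS22} show that subsets help when the noise is correlated in blocks. \citet{AS26} determine how many repeated comparisons per user identify mean utilities in a heterogeneous Bradley--Terry population, where the link function is known. Quantiles are a standard objective for ordinal data \citep{Manski88}. They have been used in bandits where individual outcomes are observed \citep{Szorenyi15}, and quantile restrictions in multinomial choice are studied by \citet{Komarova26}. We know of no earlier characterization of best-item learning under nonparametric item-specific noise.

Three existing lines of ideas enter our proofs. First, if the references were identically distributed, ranks would be binomial mixtures. For these, \citet{TKV17} and \citet{VKVK19} established resolution $1/r$ by moment matching, and the latter showed that resolution $1/W$ can be bought with coefficients of size about $e^{W^2/r}$. We need this tradeoff for unequal, unknown references, a structure that also appears in nonparametric item response theory \citep{Douglas01}, and for truncated rankings. Second, the constant $1-1/\sqrt2$ comes from the theory of incomplete polynomials \citep{Lorentz77,SV78,Golitschek80}. We prove the quantitative statements we need using Blaschke products, as is customary in M\"untz approximation \citep{Newman74}. Third, we use median elimination \citep{EMM06} and the change of measure lemma of \citet{KCG16}.

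\textbf{Organization:} Sections~\ref{sec:prelim} and~\ref{sec:prob} set up the model and the learning problem. Section~\ref{sec:tail} constructs the basic statistic. Section~\ref{sec:var} treats subsets of size at most $k$, and Section~\ref{sec:fix} treats subsets of size exactly $k$. Section~\ref{sec:concl} lists open questions. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\1(\cdot)$ for an indicator, $\ii$ for the imaginary unit, and $\bar v$ for the average of the coordinates of a vector $v$. The logistic distribution function is $F_0(x)=1/(1+e^{-x})$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the parameters $s,L$ below and, for the results of Section~\ref{sec:fix}, on a fixed ratio $\rho$.

\subsection{Random Utility Models with Item-Specific Noise}

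Fix an integer $s\ge1$ and a constant $L\ge L_0(s)$. Here $L_0(s)\ge4$ is large enough to admit the perturbed logistic laws of Appendix~\ref{app:change}.

\begin{defn}[The class $\cM$]
Item $i\in[n]$ has utility $X_i=\theta_i+\zeta_i$, where $\theta_i\in[-1,1]$. The variables $\zeta_i$ are independent, have no atoms, and have median $0$. On $[-3,3]$, the distribution function of each $\zeta_i$ has $s$ continuous derivatives, all bounded by $L$ in absolute value, and its first derivative is at least $1/L$.
\end{defn}

The noise laws are unknown, may all be different, and have arbitrary tails. For every $s$ and suitable $L$, one instance can combine Gaussian, Gumbel, logistic and Cauchy noise at different scales. We write $F_i$ for the distribution function of $X_i$. It obeys the above derivative bounds on $[-2,2]$.

\begin{rem}
Rankings do not change when one increasing map is applied to all utilities. Such a map preserves the order of medians, but it can reverse the order of two means whenever the two distribution functions cross. This is why $\theta_i$ is a median. For integrable noise that is iid or symmetric, gaps between medians equal gaps between means, and our objective is that of \citet{SG20}.
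\end{rem}

\begin{rem}
The bounded range and the density lower bound make the utility distributions overlap. Some overlap is needed: if two items always beat all others, only their pairwise comparison is informative, and by Theorem~\ref{thm:lb} this does not suffice.
\end{rem}

\section{Problem Setting}\label{sec:prob}

\subsection{Feedback models}

Let $1\le m\le k\le n$ and $k\ge2$. In each round the learner plays a set $S$ of distinct items. A fresh utility vector is drawn, and the learner sees the $\min\{m,|S|\}$ items of $S$ with the largest utilities, in order. The case $m=1$ is winner feedback and the case $m=k$ is full-ranking feedback. The \emph{variable-size} protocol requires $|S|\le k$, and the \emph{fixed-size} protocol requires $|S|=k$.

\subsection{PAC Performance Objective}

Let $\theta^*=\max_i\theta_i$, and call item $i$ $\epsilon$-optimal if $\theta_i>\theta^*-\epsilon$. An algorithm is $(\epsilon,\delta)$-PAC if, on every instance in $\cM$, it stops almost surely and returns an $\epsilon$-optimal item with probability at least $1-\delta$. It may use the values of $s$ and $L$. Let $N^{\le}$ and $N^{=}$ be the infimum of the worst-case expected number of rounds over such algorithms, in the variable-size and fixed-size protocols respectively. The value is $\infty$ if there is no such algorithm. Clearly $N^{\le}\le N^{=}$.

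Throughout, $0<\delta\le\frac14$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant. We use the abbreviations
\[
\omega=\epsilon^{-1/s},\qquad \Lambda=\min\Big\{\omega,\frac{\omega^2}{m}\Big\},\qquad
N_0=\frac1{\epsilon^2}\Big(\frac nm\ln\frac1\delta+\ln n\Big).
\]

We have dropped one half of the iid assumption. The other half cannot simply be dropped.

\begin{prop}[Arbitrary dependence prevents learning]\label{prop:dep}
Suppose each $\zeta_i$ is standard logistic but their joint law is arbitrary. For $\epsilon\le\frac12$, no algorithm returns an $\epsilon$-optimal item with probability above $\frac12$ on all such instances, even from full rankings of all $n$ items.
\end{prop}

The proof is in Appendix~\ref{app:dep}.

\section{Connecting Subsetwise Preferences to Tail Probabilities}\label{sec:tail}

An item has median above $t$ exactly when $\Pr(X_i>t)>\frac12$, so we would like to estimate tail probabilities. The learner cannot name a point $t$ on the utility axis. It can instead name the point that beats a given expected fraction of a set of reference items.

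Fix a constant $\gamma\in(0,\frac1{4L}]$. In Section~\ref{sec:var} we take $\gamma=\frac1{4L}$, and in Section~\ref{sec:fix} it depends on $\rho$.

\begin{defn}[Levels]
For $R\subseteq[n]$ let $\bar F_R=\frac1{|R|}\sum_{l\in R}F_l$. A number $z\ge\frac12-\gamma$ is a \emph{valid level} for $R$ if $z=\bar F_R(t)$ for some $|t|\le\frac32$. This $t$ is unique and is denoted by $t_R(z)$.
\end{defn}

We need a smooth version of the step $H(u)=\1(u>0)$. Fix a real even entire function $\kappa_0$ whose Fourier transform is smooth, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$. For a \emph{bandwidth} $W\ge1$ and an integer $M\ge2W$, put
\begin{equation}\label{eq:h}
\kappa(u)=W\kappa_0(Wu)\cos^M(Wu/M),\qquad h(u)=\int_{-\infty}^u\kappa .
\end{equation}
Let $B$ be a set of $r$ references and let $\partial$ denote differentiation. Set $A=10^5(L^4+\gamma^{-2})$, assume $r\ge3AW$, and take $M=\lfloor r/A\rfloor$. For $v\in\R^B$ define
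\begin{equation}\label{eq:Q}
Q(v)=\Big[\prod_{l\in B}\Big(1+\frac{v_l}{r}\,\partial\Big)h\Big](0).
\end{equation}

The product in \eqref{eq:Q} resembles the shift operator $e^{\bar v\partial}$, so $Q(v)$ is a substitute for $h(\bar v)$. Unlike $h(\bar v)$, it is multilinear in $v$, so independent noise in the coordinates does not blur it in expectation. The cosine factor in \eqref{eq:h} suppresses the error caused by unequal coordinates.

\begin{lem}[Tail probabilities from unequal references]\label{lem:key}
Let $i\notin B$ and $|t|\le\frac32$. Let $q\in\R^B$ satisfy
\[
\max_{l\in B}|F_l(t)-q_l|\le\eta,\qquad \Big|\sum_{l\in B}(F_l(t)-q_l)\Big|\le\eta,\qquad\text{where } 0<\eta\le\min\{1,\sqrt r/W\}.
\]
Put $b_l=\1(X_l<X_i)$ and $Y=Q(b-q)$. Then
\begin{enumerate}
\item[(a)] $|\E Y-\Pr(X_i>t)|\le C(W^{-s}+\eta/\sqrt r)$;
\item[(b)] $|Y|\le Ce^{CW^2/r}$ and $\E Y^2\le C(1+e^{CW^2/r}/W)$;
\item[(c)] $|Y|\le CW^{-s}$ whenever $\bar b\le\bar q-\gamma$.
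\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:key}. The statistic needs a guess $q$ of the references' own distribution functions at $t$. By (a), an error $\eta$ in this guess causes an error of only $O(\eta/\sqrt r)$ in the answer. The references can therefore calibrate one another, starting from a trivial guess. The next definition records what the learner obtains after calibration.

\begin{defn}[Probe]\label{def:probe}
A \emph{$(\beta,V,g)$-probe} for $R$ takes a valid level $z$ and a confidence $\delta'$, and spends a fixed number of rounds on preparation. With probability at least $1-\delta'$, the following then holds. Given any $g$ or fewer items, it makes one play and returns a number $Y_i$ for each. Conditionally on the past, the law of $Y_i$ depends only on $i$ and the preparation, and
\[
|\E Y_i-\Pr(X_i>t_R(z))|\le\beta,\qquad \E Y_i^2\le V .
\]
Outputs from the same round may be dependent.
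\end{defn}

\section{An Optimal Algorithm for Subsets of Size at Most $k$}\label{sec:var}

\subsection{The \textit{Level-Search} algorithm}

\textbf{Key idea:} The function $\Psi(z)=\max_i\Pr(X_i>t_R(z))$ is decreasing and equals $\frac12$ at the level of the best median. At that level the maximizing item is the best item. Algorithm~\ref{alg} approaches this level by a damped iteration. Each evaluation of $\Psi$ is an ordinary best-arm problem whose rewards come from the probe.

\begin{algorithm}[h]
\caption{\textit{Level-Search}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon$, $\delta$, a reference set $R$, and a $(\beta,V,g)$-probe for $R$
\STATE \textbf{Initialize:} $z_0=\frac12$, $\Delta_j=(1-\frac1{2L^4})^j$, $\alpha_j=\frac{\gamma\Delta_j}{2L^2}$, $J=\min\{j:\Delta_j\le\frac\epsilon{4L^3}\}$
\FOR{$j=0,\dots,J$}
\STATE Prepare the probe at level $z_j$ with confidence $\delta/(2J+2)$; let $\mu_i$ denote $\E Y_i$
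\STATE By median elimination with failure probability $\delta2^{j-J-2}$, find an item $i_j$ and a number $\hat\Psi_j$ such that both $\mu_{i_j}$ and $\hat\Psi_j$ are within $\alpha_j/2$ of $\max_i\mu_i$
\STATE $z_{j+1}\leftarrow z_j+L^{-2}(\hat\Psi_j-\frac12)$
\ENDFOR
\STATE \textbf{Output:} $i_J$
\end{algorithmic}
\end{algorithm}

\begin{lem}[From probes to PAC algorithms]\label{lem:search}
If $\beta\le c\epsilon$, $V\ge1$ and $g\le n$, then Algorithm~\ref{alg} is $(\epsilon,\delta)$-PAC. Apart from its $J+1=O(\ln\frac1\epsilon)$ preparations, it uses at most $CV\epsilon^{-2}(\frac ng\ln\frac1\delta+\ln n)$ rounds.
\end{lem}

For large $m$, the probe plays about $m/2$ references together with $m/2$ items under test and evaluates \eqref{eq:Q} from the ranking. For small $m$, it expands $Q(b-q)$ into monomials $\prod_{l\in I}b_l$. Each monomial is the indicator that $i$ wins in $I\cup\{i\}$, so winner feedback suffices to sample it.

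\begin{thm}[\textit{Level-Search}: correctness and sample complexity]\label{thm:ub}
If $k\ge C\omega$, then for all $n\ge k$ and $m\le k$,
\[
N^{\le}\le C\,N_0\Big(1+\frac{e^{C\Lambda}}{\omega}\Big).
\]
\end{thm}

Lemma~\ref{lem:search} and Theorem~\ref{thm:ub} are proved in Appendices~\ref{app:search} and~\ref{app:ub}.

\subsection{Sample Complexity Lower Bound}

\begin{thm}[Lower bound for variable subset sizes]\label{thm:lb}
If $k\le c\omega$, then $N^{\le}=\infty$. For all $n\ge k\ge m$,
\[
N^{\le}\ge c\,N_0\Big(1+\frac{e^{c\Lambda}}{\omega}\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:lb}. All items but one have logistic utilities. The density of the remaining item carries a ripple of frequency about $\omega$, which raises its median by more than $\epsilon$. The effect of the ripple on the top $m$ positions is damped by $e^{-c\Lambda}$, uniformly in the size of the subset. For $k\le c\omega$ a ripple can be made entirely invisible. Every advantage ratio then equals $1$, although only one item is $\epsilon$-optimal.

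\begin{rem}
The parameters $k$ and $m$ have separate roles. Subset size sets the attainable accuracy, which is $\Theta(k^{-s})$. Ranking depth sets the cost of attaining it. In particular, pairwise winning probabilities do not determine the best item in $\cM$.
\end{rem}

\section{Results for Subsets of Size Exactly $k$}\label{sec:fix}

A learner restricted to one subset size cannot shrink the set to see further down the ranking. To see what remains observable, suppose that an item beats each of its $k-1$ opponents independently with probability $u$. It then takes position $p$ with probability $\binom{k-1}{p-1}u^{k-p}(1-u)^{p-1}$. For $p\le m$ these polynomials span
\begin{equation}\label{eq:span}
\operatorname{span}\{u^{k-m},\dots,u^{k-1}\}.
\end{equation}
When $m/k\to\rho$, bounded members of this space can approximate functions on $((1-\rho)^2,1]$, and must be tiny to the left of this interval \citep{Lorentz77,SV78,Golitschek80}. The median corresponds to $u=\frac12$. It lies in the interval exactly when $\rho>1-1/\sqrt2$. The two theorems below show that this is the threshold for the learning problem. In both, $\rho\in(0,1]$ is fixed, and $c$, $C$ and $\epsilon_0$ may depend on it.

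\subsection{Algorithms for fixed subset size}

\begin{thm}[Upper bounds for fixed subset size]\label{thm:fixub}
Let $m\ge\rho k$ and $k\ge C\omega$.
\begin{enumerate}
\item[(a)] If $\rho>\frac12$, then $N^{=}\le C\,N_0(1+e^{C\Lambda}/\omega)$ for all $n\ge k$.
\item[(b)] If $\rho>1-\frac1{\sqrt2}$, then $N^{=}\le e^{Ck}\,\frac n{\epsilon^2}\ln\frac1\delta$ for all $n\ge k^{s+4}$.
\end{enumerate}
\end{thm}

\textbf{Main idea:} Both parts run Algorithm~\ref{alg} with a new probe. In (a), references fill most of the subset. An item that is missing from the top $m$ has lost to well over half of them, and by Lemma~\ref{lem:key}(c) its statistic can be replaced by zero. In (b), the opponents are drawn at random, and the step function is approximated within \eqref{eq:span}. The proof is in Appendix~\ref{app:fixub}.

\subsection{Lower Bounds for fixed subset size}

\begin{thm}[Lower bounds for fixed subset size]\label{thm:fixlb}
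Let $m\le\rho k$ and $n\ge k$.
\begin{enumerate}
\item[(a)] If $\rho<\frac12$, then $N^{=}\ge c\,e^{ck}\,\frac n{\epsilon^2}\ln\frac1\delta$.
\item[(b)] If $\rho<1-\frac1{\sqrt2}$, then no $(\epsilon,\delta)$-PAC algorithm exists.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:fixlb}. Together with Theorems~\ref{thm:lb} and~\ref{thm:fixub}, this gives the table in the introduction.

\begin{rem}
The accuracy $\epsilon_0$ in Theorem~\ref{thm:fixlb}(b) does not depend on $k$, $m$ or $n$. Thus winner feedback from subsets of a single size never suffices: this part applies for $k\ge4$, and Theorem~\ref{thm:lb} applies for $k\le3$. Winner feedback from subsets of varying sizes does suffice, by Theorem~\ref{thm:ub}.
\end{rem}

\section{Conclusion and Future Directions}\label{sec:concl}

The best item of an independent RUM can be learned without a common noise law, and with long enough rankings it can be learned at the Plackett--Luce rate. Large subsets are necessary for this, and short rankings carry an exponential cost. With a fixed subset size, identifiability and efficient learning begin at two different fractions of the ranking.

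Several questions remain. We have not determined the constants in the exponents or the behaviour at the two critical ratios. We do not know whether Theorem~\ref{thm:fixub}(b) holds when $n$ is comparable to $k$. Proposition~\ref{prop:dep} rules out arbitrary dependence, and it would be useful to know how much dependence can be tolerated.

\newpage
\appendix
\section*{\centering Supplementary Material}

\section{Appendix for Section~\ref{sec:prob}}

\subsection{Proof of Proposition~\ref{prop:dep}}\label{app:dep}

Let $U$ be uniform on $[0,1]$, let $U_j$ be the fractional part of $U+j/n$, and put $\zeta_j=F_0^{-1}(U_j)$. For $a\in[n]$ consider the instance $\theta_j=1-\frac2n((j-a)\bmod n)$.

If $U_{j'}>U_j$, then $U_{j'}-U_j=l/n$ for some $1\le l<n$ with $j'\equiv j+l\pmod n$. Hence $\theta_{j'}\ge\theta_j-2l/n$. Since $(F_0^{-1})'\ge4$, also $\zeta_{j'}\ge\zeta_j+4l/n$. The items are therefore ranked by the $U_j$, and the feedback has the same law for every $a$. Each item is $\epsilon$-optimal for at most $\lceil n/4\rceil\le n/2$ values of $a$. So the success probability, averaged over $a$, is at most $\frac12$. \qed

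\section{Appendix for Section~\ref{sec:tail}}

Throughout the appendix, $\lambda=3s+1$.

\subsection{The smoothed step}

\begin{lem}\label{lem:kernel}
The kernel \eqref{eq:h} satisfies $\int\kappa=1$ and $\int u^j\kappa(u)\,du=0$ for all $j\ge1$. For real $u$ and $j\ge1$,
\[
|h(u)-H(u)|\le C(1+W|u|)^{-\lambda},\qquad |h^{(j)}(u)|\le C(17W)^j\,\Xi(u),
\]
where $\Xi(u)=(1+W|u|)^{-\lambda}\exp(-\frac M4\sin^2\frac{Wu}M)$ and $C$ does not depend on $j$, $W$ or $M$.
\end{lem}

\begin{proof}
The function $\cos^M(Wu/M)$ is the characteristic function of a probability measure on $[-W,W]$. The Fourier transform of $W\kappa_0(Wu)$ equals $1$ on $[-2W,2W]$. Hence the Fourier transform of $\kappa$ equals $1$ on $[-W,W]$, which gives the moments.

By the Paley--Wiener theorem, $|\kappa_0(x+\ii y)|\le C(1+|x|)^{-\lambda-1}e^{3|y|}$. Integrating along the real axis gives the bound on $h-H$. Next,
\[
|\cos(x+\ii y)|^2=\cos^2x+\sinh^2y\le e^{2|y|}\big(1-\tfrac12\sin^2x\big),
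\]
so $|\kappa(x+\ii y)|\le CW\,\Xi(x)e^{4W|y|}$. The function $\frac M4\sin^2(Wx/M)$ is $\frac W4$-Lipschitz, and $(1+W|x-u|)^\lambda\le Ce^{W|x-u|}$. Therefore $|\kappa(w)|\le CW\,\Xi(u)e^{6W|w-u|}$ for every complex $w$. Cauchy's estimate on the circle of radius $j/(6W)$ about $u$, together with $j!\le j^j$, gives $|\kappa^{(j)}(u)|\le CW(6eW)^j\,\Xi(u)$. This also holds for $j=0$. Finally $h'=\kappa$ and $6e<17$.
\end{proof}

\subsection{An expansion of $Q$}

Define $c_j(v)$ by
\begin{equation}\label{eq:gen}
\prod_{l\in B}\Big(1+\frac{v_lw}r\Big)e^{-v_lw/r}=1+\sum_{j\ge2}c_j(v)w^j .
\end{equation}
Each $c_j$ is a homogeneous polynomial of degree $j$. For complex $x$ we have $|1+x|^2\le\exp(2\operatorname{Re}x+|x|^2)$. So for complex $v$ with $\|v\|_\infty\le\sigma$, the left side of \eqref{eq:gen} has modulus at most $\exp(\sigma^2|w|^2/2r)$. Cauchy's estimate at $|w|^2=rj/\sigma^2$ gives
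\begin{equation}\label{eq:cj}
|c_j(v)|\le c_j^*(\sigma):=\Big(\frac{e\sigma^2}{rj}\Big)^{j/2}.
\end{equation}
Multiply \eqref{eq:gen} by $e^{\bar vw}$, substitute $w=\partial$, and apply the result to $h$ at $0$. All series converge absolutely by Lemma~\ref{lem:kernel}, and we obtain
\begin{equation}\label{eq:exp}
Q(v)=h(\bar v)+\sum_{j\ge2}c_j(v)\,h^{(j)}(\bar v).
\end{equation}
The same identity holds with any polynomial in place of $h$.

For $y\ge0$ and an integer $j_0\ge2$,
\begin{equation}\label{eq:num}
\sum_{j\ge j_0}(y/j)^{j/2}\le y^{j_0/2}e^{2y}.
\end{equation}
Indeed $(y/j)^{j_0/2}\le\frac12y^{j_0/2}$, and for $l=j-j_0$ we have $(y/j)^{l/2}=2^{-l}(4y/j)^{l/2}\le2^{-l}e^{2y}$.

If $|u|\le2$, then $|Wu/M|\le1$, so $\frac M4\sin^2\frac{Wu}M\ge\frac{W^2u^2}{6M}\ge\frac{AW^2u^2}{6r}$. Apply Lemma~\ref{lem:kernel} and \eqref{eq:num} with $y=17^2e\,\sigma^2W^2/r$. For $j_0\in\{2,2s\}$ and $|u|\le2$ this gives
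\begin{equation}\label{eq:master}
\sum_{j\ge j_0}c_j^*(\sigma)|h^{(j)}(u)|\le C\Big(\frac{\sigma^2W^2}r\Big)^{j_0/2}(1+W|u|)^{-\lambda}\exp\Big(\frac{W^2}r\Big(1600\sigma^2-\frac A6u^2\Big)\Big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\textbf{Centering.} Since $|\bar F_B(t)-\bar q|\le\eta/r$, there is a point $t'$ with $\bar F_B(t')=\bar q$ and $|t'-t|\le L\eta/r\le\frac14$. Replacing $t$ by $t'$ changes $\Pr(X_i>t)$ by at most $L^2\eta/r$. The errors $\xi_l=F_l(t')-q_l$ have average $0$ and are bounded by $\eta'=2\eta$. Put
\[
d_l=F_l(X_i)-F_l(t'),\qquad U=\bar d=\bar F_B(X_i)-\bar q,\qquad u_0=\frac1{4L}.
\]
Then $H(U)=\1(X_i>t')$. Given $X_i$, the bits $b_l$ are independent with means $F_l(X_i)$. Since $Q$ is multilinear,
\[
\E[Y\mid X_i]=Q(d+\xi).
\]

If $|X_i-t'|\le\frac14$, then $|d_l|\le L|X_i-t'|\le L^2|U|$. Otherwise $|U|\ge u_0$, and $|d_l|\le1\le L^2|U|$ because $L\ge4$. So in all cases
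\begin{equation}\label{eq:cone}
\|d\|_\infty\le L^2|U|.
\end{equation}
On $\{|U|<u_0\}$, the inverse function theorem expresses $X_i$ as a function of $U$ with $C^s$ norm at most $C$. On this range each $d_l$ is therefore a function of $U$ with $C^s$ norm at most $C$, and $U$ has a density $f_U$ with $C^{s-1}$ norm at most $C$. In particular,
\begin{equation}\label{eq:small}
\Pr(|U|\le y)\le Cy\quad(y>0),\qquad \E(1+W|U|)^{-2}\le C/W.
\end{equation}

\textbf{Part (a), the calibration error.} Let $\sigma=2L^2(|U|+\eta')$. By \eqref{eq:cj} and \eqref{eq:cone}, the polynomial $w\mapsto c_j(d+w\xi)$ is bounded by $c_j^*(\sigma)$ on the disc $|w|\le(|U|+\eta')/\eta'$. The Schwarz lemma gives
\[
|c_j(d+\xi)-c_j(d)|\le2c_j^*(\sigma)\frac{\eta'}{|U|+\eta'}.
\]
Both $d+\xi$ and $d$ have average $U$, so we can subtract their expansions \eqref{eq:exp} and apply \eqref{eq:master} with $j_0=2$. The exponential there is bounded, because $\sigma^2\le8L^4(U^2+\eta'^2)$, $A/6\ge12800L^4$ and $W^2\eta'^2/r\le4$. Thus
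\[
|Q(d+\xi)-Q(d)|\le C\eta\,(|U|+\eta)\frac{W^2}r(1+W|U|)^{-\lambda}.
\]
By \eqref{eq:small}, the expectation of the right side is at most $C\eta(1+W\eta)/r\le C\eta/\sqrt r$.

\textbf{Part (a), the smoothing error.} It remains to bound $\E[Q(d)-H(U)]$. Apply \eqref{eq:master} with $\sigma=L^2|U|$ and $j_0=2s$. The terms of \eqref{eq:exp} with $j\ge2s$ contribute at most
\[
Cr^{-s}(W|U|)^{2s}(1+W|U|)^{-\lambda}\le CW^{-s}.
\]
Each remaining term has the form $\psi(U)Z$, where either
\[
\psi=h-H,\quad Z=1,\qquad\text{or}\qquad \psi(u)=u^jh^{(j)}(u),\quad Z=c_j(d/U)\quad(2\le j<2s).
\]
These terms have three properties.
\begin{itemize}
\item By Lemma~\ref{lem:kernel}, $|\psi(u)|\le C(1+W|u|)^{-s-1}$.
\item The function $\psi$ is orthogonal on $\R$ to every polynomial. Indeed, $\kappa$ is a Schwartz function, and integration by parts turns $\int u^\nu\psi$ into a multiple of $\int u^{\nu+1}\kappa=0$.
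\item $Z$ is bounded, and on $\{|U|<u_0\}$ it is a function of $U$ with $C^{s-1}$ norm at most $C$. To see this, note that $d_l(u)/u=\int_0^1d_l'(xu)\,dx$ has bounded $C^{s-1}$ norm. Taking logarithms in \eqref{eq:gen} shows that $c_j(v)$ is a fixed polynomial in the quantities $r^{-\nu}\sum_lv_l^\nu$, $2\le\nu\le j$.
\end{itemize}
The event $|U|\ge u_0$ contributes $O(W^{-s-1})$ to $\E[\psi(U)Z]$. On $(-u_0,u_0)$, write $Zf_U$ as a polynomial of degree at most $s-2$ with bounded coefficients (zero if $s=1$), plus a remainder $O(|u|^{s-1})$. The remainder contributes at most $C\int|u|^{s-1}|\psi|\le CW^{-s}$. By orthogonality, the integral of the polynomial against $\psi$ over $|u|<u_0$ is minus its integral over $|u|\ge u_0$, which is $O(W^{-s-1})$. This proves (a).

\textbf{Parts (b) and (c).} Let $v=b-q$, so that $\|v\|_\infty\le2$. By \eqref{eq:exp} and \eqref{eq:master},
\[
|Y-h(\bar v)|\le C\frac{W^2}r(1+W|\bar v|)^{-\lambda}\exp\Big(\frac{W^2}r\Big(6400-\frac A6\bar v^2\Big)\Big).
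\]
If $\bar v\le-\gamma$, the exponent is at most $-W^2/r$, and (c) follows from Lemma~\ref{lem:kernel}. In general,
\[
|Y|\le C+Ce^{CW^2/r}(1+W|\bar v|)^{-\lambda},
\]
which gives the first claim of (b). Given $X_i$, the variable $\bar v$ has mean $U$ and variance at most $1/r\le1/W$. By \eqref{eq:small} and Chebyshev's inequality, $\Pr(|\bar v|\le W^{-1/3})\le CW^{-1/3}$. Hence $\E Y^2\le C+Ce^{CW^2/r}W^{-1/3}$. The inequality $x\le1+x^3$ for $x\ge0$ completes (b). \qed

\section{Appendix for Section~\ref{sec:var}}

All means below are estimated by the median-of-means method. For a variable with second moment at most $V$, it uses $CV\alpha^{-2}\ln(1/\delta')$ independent samples to reach error $\alpha$ with failure probability $\delta'\le\frac12$.

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

\textbf{Median elimination.} We check that the method of \citet{EMM06} tolerates dependence within a round. Let the target accuracy be $\alpha$ and the failure probability be $\delta'$.

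While more than $g$ items survive, phase $l=1,2,\dots$ estimates each surviving mean to within $a_l=\frac\alpha{16}(\frac34)^{l-1}$, with failure probability $\delta'2^{-l}/6$ per item. It keeps the empirically better half, rounded up. The best surviving mean can drop by more than $2a_l$ only if the estimate of the best survivor fails, or if at least half of all the estimates fail. By Markov's inequality this has probability at most $\delta'2^{-l}/2$. Outside these events the total drop is at most $\alpha/2$.

Finally, estimate all remaining means to within $\alpha/4$, with total failure probability $\delta'/2$. Return the empirically best item and its estimate. The mean of this item and the estimate are both within $\alpha$ of $\max_i\mu_i$.

Phase $l$ has at most $Cn2^{-l}$ items, and $g$ of them are sampled per round. The number of rounds is therefore at most
\[
\frac{CV}{\alpha^2}\Big(\frac ng\sum_{l\ge1}\Big(\frac89\Big)^l\Big(l+\ln\frac1{\delta'}\Big)+\ln\frac g{\delta'}\Big)\le\frac{CV}{\alpha^2}\Big(\frac ng\ln\frac1{\delta'}+\ln n\Big).
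\]
In Algorithm~\ref{alg} the accuracies $\alpha_j$ decrease geometrically to $\alpha_J\ge c\epsilon$. Summing over $j$ with $\delta'=\delta2^{j-J-2}$ gives the stated number of rounds. This bound holds on every run.

\textbf{Correctness.} Take the constant in the lemma small enough that $\beta\le\alpha_J/4$. With probability at least $1-\delta$, all preparations and eliminations at valid levels succeed. Assume that they do.

Let $z^*=\bar F_R(\theta^*)$. We have $\bar F_R(-1)\le\frac12\le z^*\le\bar F_R(1)$ and $L\gamma\le\frac14$. So every $z$ within $\gamma$ of $I=[\frac12,z^*]$ is valid. On valid levels, each function $z\mapsto\Pr(X_i>t_R(z))$ has difference quotients in $[-L^2,-L^{-2}]$. The same is true of their maximum $\Psi$, and $\Psi(z^*)=\frac12$.

If $z_j$ is valid, then $|\hat\Psi_j-\Psi(z_j)|\le\alpha_j$. Hence, for some $x_j\in[L^{-4},1]$,
\[
\big|z_{j+1}-\big(z_j+x_j(z^*-z_j)\big)\big|\le\alpha_j/L^2 .
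\]
The distance to $I$ thus grows by at most $\alpha_j/L^2$ in step $j$. Since $\sum_{j\ge0}\alpha_j/L^2=\gamma$, all levels are valid by induction. The same display gives $|z_j-z^*|\le\Delta_j$ by induction, because $(1-L^{-4})\Delta_j+\alpha_j/L^2\le\Delta_{j+1}$.

The output satisfies $\Pr(X_{i_J}>t_R(z_J))\ge\Psi(z_J)-\alpha_J$. Consequently
\[
\Pr(X_{i_J}>\theta^*)\ge\tfrac12-2L^2\Delta_J-\alpha_J\ge\tfrac12-3L^2\Delta_J .
\]
The density lower bound gives $\theta^*-\theta_{i_J}\le3L^3\Delta_J<\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Let $W=C_*\omega$ for a large constant $C_*$, and let $r_0=\lceil3AW\rceil$. For a value $r\ge r_0$ chosen below, let $R$ be any set of $r+1$ items. For each item $i$, fix $B_i\subseteq R\setminus\{i\}$ of size $r$.

Call $q\in\R^R$ \emph{$\eta$-accurate} at a valid level $z$ if its average is $z$ and $|q_l-F_l(t_R(z))|\le\eta$ for all $l\in R$. Its errors sum to zero over $R$, so their sum over $B_i$ is at most $\eta$ in absolute value. Lemma~\ref{lem:key} therefore applies to $B_i$ when $\eta\le1$, with any bandwidth $W'$ such that $1\le W'\le\min\{W,\sqrt r/\eta\}$.

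\begin{lem}[Calibration]\label{lem:cal}
Suppose that, for all such $z$, $q$ and $W'$, one play supplies samples for any $g\le r+1$ items. Suppose the sample for item $i$ has a fixed law, with second moment at most $V$ and mean within $C(W')^{-s}$ of the mean $\E Y$ in Lemma~\ref{lem:key}. Then there is an $(\epsilon,\delta)$-PAC algorithm that uses at most $CV\epsilon^{-2}(\frac ng\ln\frac1\delta+\ln n)$ rounds.
\end{lem}

\begin{proof}
We build a probe. The preparation starts with $q_l=z$ for all $l$ and $\eta=1$. While $\eta>\sqrt r\,W^{-s}$, it performs the following step.
\begin{quote}
With $W'=\min\{W,\sqrt r/\eta\}$, estimate the mean of the sample of each $l\in R$ to within $\eta/8$. Set $q_l$ to one minus this estimate. Add a common constant to the coordinates so that their average is $z$. Halve $\eta$.
\end{quote}
Suppose $q$ is $\eta$-accurate before a step. We have $(W')^{-s}\le\eta/\sqrt r$, so the bias is at most $C\eta/\sqrt r$. This is at most $\eta/8$ when $C_*$, and hence $r$, is large. The new coordinates have errors at most $\eta/4$ before the shift and at most $\eta/2$ after it. So accuracy is maintained.

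On exit $\eta\le\sqrt r\,W^{-s}\le\sqrt r/W$. Sampling with bandwidth $W$ then has bias at most $CW^{-s}=CC_*^{-s}\epsilon$. For large $C_*$, Lemma~\ref{lem:search} applies.

A preparation has $O(\ln W)$ steps. By a union bound and a geometric sum, it costs at most
\[
C\,\frac rg\cdot V\,\frac{W^{2s}}r\,\ln\frac r{\delta'}
\]
rounds. There are $O(\ln W)$ preparations, and $W\le r\le n$. Their total cost is at most
\[
\frac{CV}{g\epsilon^2}\,\ln r\,\ln\frac r\delta\le\frac{CV}{\epsilon^2}\,\frac ng\ln\frac1\delta .\qedhere
\]
\end{proof}

\textbf{Case 1: $m\ge2r_0+2$.} Take $g=r+1=\lfloor m/2\rfloor$ and play $R$ together with the items under test. The set has at most $m$ items, so its full ranking is seen and each $Y$ can be computed.

The function $x\mapsto e^{Cx^2/r}/x$ is log-convex, so its maximum on $[1,W]$ is at an endpoint. By Lemma~\ref{lem:key}(b), the value $V=C(1+e^{CW^2/r}/W)$ is therefore valid for all $W'\le W$. Here $m\ge\omega$, so $\Lambda=\omega^2/m$, and Lemma~\ref{lem:cal} gives the theorem.

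\textbf{Case 2: $m<2r_0+2$.} Take $r=r_0$ and $g=1$. The hypothesis $k\ge C\omega$ ensures $k\ge r+1$. Write
\[
Y=\sum_{I\subseteq B_i}y_I\prod_{l\in I}b_l .
\]
The coefficients are known to the learner, and M\"obius inversion gives $|y_I|\le2^r\max_b|Q(b-q)|$. Draw $I\subseteq B_i$ uniformly, play $I\cup\{i\}$, and return $2^ry_I\1(i\text{ wins})$. This sample has mean $\E Y$. By Lemma~\ref{lem:key}(b) it is bounded by $e^{C\omega}$.

Lemma~\ref{lem:cal} gives $N^{\le}\le e^{C\omega}n\epsilon^{-2}\ln\frac1\delta$. In this case $m\le C\omega$ and $\Lambda\ge c\omega$. So this bound is at most $N_0\,e^{C'\Lambda}/\omega$ for a larger constant $C'$. \qed

\subsection{A family of hard instances}\label{app:change}

Call a smooth function $\phi:(0,1)\to[-\frac12,\frac12]$ \emph{admissible} if
\[
\int_0^1\phi=0,\qquad\int_{1/2}^1\phi\ge\epsilon,
\]
and the derivatives of $\phi\circ F_0$ of orders $1,\dots,s-1$ are bounded by $1$ on $[-4,4]$.

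In instance $P_0$ all utilities are standard logistic. In instance $P_a$, item $a$ instead has density $F_0'\cdot(1+\phi\circ F_0)$. This density is at most $\frac38$, so $\Pr(X_a>\epsilon)>\frac12$. Also $\Pr(X_a>1)\le\frac32(1-F_0(1))<\frac12$. Thus $\epsilon<\theta_a<1$, and $a$ is the only $\epsilon$-optimal item. All these instances belong to $\cM$ once $L\ge L_0(s)$.

Under $P_a$, in a set of size $j$ containing $a$, item $a$ takes position $p$ with probability $(1+D_{j,p})/j$, where
\begin{equation}\label{eq:pos}
D_{j,p}=j\binom{j-1}{p-1}\int_0^1\phi(u)\,u^{j-p}(1-u)^{p-1}\,du .
\end{equation}
Given this position, the order of the other items is uniform. Sets not containing $a$ behave as under $P_0$. Let $\chi_j$ be the $\chi^2$-divergence of the feedback under $P_a$ from the feedback under $P_0$, for a set of size $j$ containing $a$. Then
\begin{equation}\label{eq:chi}
\chi_j\le\frac1j\sum_{p\le j}D_{j,p}^2,\qquad\text{and for } j>m,\quad
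\chi_j=\frac1j\sum_{p\le m}D_{j,p}^2+\frac{\big(\frac1j\sum_{p\le m}D_{j,p}\big)^2}{1-m/j}.
\end{equation}

\begin{lem}\label{lem:change}
Let $\phi$ be admissible, and let the maxima below range over the permitted subset sizes. Every $(\epsilon,\delta)$-PAC algorithm has worst-case expected sample complexity at least
\[
\frac{c\,n\ln(1/\delta)}{\max_jj\chi_j}+\frac{c\ln n}{\max_j\chi_j}.
\]
If all these $\chi_j$ vanish, there is no such algorithm.
\end{lem}

\begin{proof}
Lemma 1 of \citet{KCG16} states the following. Suppose two instances $P,P'$ have mutually absolutely continuous feedback laws $P_S,P'_S$, and an algorithm stops almost surely after playing each set $S$ a total of $T_S$ times. Then for every event $\mathcal E$ determined at the stopping time,
\[
\sum_S\E_P[T_S]\,\mathrm{KL}(P_S,P'_S)\ge\mathrm{kl}(P(\mathcal E),P'(\mathcal E)),
\]
where $\mathrm{kl}$ is the binary relative entropy.

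Our likelihood ratios lie in $[\frac12,\frac32]$, so the KL divergences in both directions are at most $2\chi_{|S|}\1(a\in S)$. Let $\mathcal E_a$ be the event that $a$ is returned, and let $T=\sum_ST_S$. We have $P_a(\mathcal E_a)\ge1-\delta$, while $P_0(\mathcal E_a)\le\frac12$ for at least $n-1$ items $a$. Summing over these items,
\[
2\,\E_{P_0}[T]\max_jj\chi_j\ge(n-1)\,\mathrm{kl}(\tfrac12,1-\delta)\ge c\,n\ln\tfrac1\delta .
\]
Some item has $P_0(\mathcal E_a)\le1/n$. For this item, $2\,\E_{P_a}[T]\max_j\chi_j\ge\mathrm{kl}(\frac34,\frac1n)\ge c\ln n$.

If all $\chi_j$ vanish, the output has the same law under every $P_a$. This contradicts $P_a(\mathcal E_a)\ge\frac34$ for all $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\textbf{Small subsets.} Choose $d\in\{k,\dots,k+3\}$ with $d\equiv1\pmod4$, and let
\[
\phi(u)=\alpha\sin\big((d+1)\arccos(2u-1)\big),\qquad\alpha=c\,d^{1-s}.
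\]
With $y=2u-1$, this is $\alpha\sqrt{1-y^2}$ times the Chebyshev polynomial of the second kind of degree $d$. It is therefore orthogonal on $[0,1]$ to all polynomials of degree less than $d$. So $\int\phi=0$, and $D_{j,p}=0$ for all $j\le k$.

The size and derivative conditions hold when $c$ is small. Moreover,
\[
\int_{1/2}^1\phi=\frac\alpha2\int_0^{\pi/2}\sin((d+1)x)\sin x\,dx=\frac\alpha4\Big(\frac1d+\frac1{d+2}\Big)\ge ck^{-s}.
\]
Thus $\phi$ is admissible when $k\le c\omega$, and Lemma~\ref{lem:change} shows that no PAC algorithm exists.

\textbf{Arbitrary subsets.} For $\nu\ge1$ let $\phi(u)=\alpha\sin(\nu\ln\frac u{1-u})$. Integration by parts gives
\[
\int_{1/2}^1\phi=\alpha\int_0^\infty F_0'(x)\sin(\nu x)\,dx=\frac\alpha\nu\int_0^\infty(-F_0''(x))(1-\cos\nu x)\,dx .
\]
The last integral is positive and continuous in $\nu$, and it tends to $\frac14$ as $\nu\to\infty$. So it is at least $1/C_0$ on $[1,\infty)$, for an absolute constant $C_0$. Take $\alpha=C_0\epsilon\nu$. Then $\phi$ is admissible whenever $1\le\nu\le\nu_1:=(2C_0)^{-1/s}\omega$.

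By the beta integral,
\[
D_{j,p}=\alpha\operatorname{Im}\frac{\Gamma(j-p+1+\ii\nu)\,\Gamma(p-\ii\nu)}{\Gamma(j-p+1)\,\Gamma(p)} .
\]
For a positive integer $x$ we have $|\Gamma(x+\ii\nu)|^2/\Gamma(x)^2=\prod_{l\ge x}(1+\nu^2/l^2)^{-1}\le1$. Keep only the factors with $l\ge\max\{2m,\lceil\nu\rceil\}$, and use $\ln(1+y)\ge y/2$ on $[0,1]$. For every $j$ and every $p\le\min\{j,2m\}$, this gives
\[
D_{j,p}^2\le D^2:=\alpha^2\exp\big(-\tfrac14\min\{\nu,\nu^2/m\}\big).
\]
Use the first formula in \eqref{eq:chi} for $j\le2m$ and the second for $j>2m$. We get $\chi_j\le D^2\min\{1,2m/j\}$. Lemma~\ref{lem:change} now yields
\[
N^{\le}\ge c\,N_0\,\nu^{-2}\exp\big(\tfrac14\min\{\nu,\nu^2/m\}\big).
\]
The choices $\nu=1$ and $\nu=\nu_1$ give $N^{\le}\ge cN_0\max\{1,x^2\}$ with $x=e^{c\Lambda}/\omega$. Finally $\max\{1,x^2\}\ge(1+x)/2$. \qed

\section{Appendix for Section~\ref{sec:fix}}

\subsection{Proof of Theorem~\ref{thm:fixub}}\label{app:fixub}

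\textbf{Part (a).} Take $\gamma=\min\{\frac1{4L},\frac15(\rho-\frac12)\}$, $g=\lfloor\gamma k\rfloor$ and $r=k-1-g$. Define $W$, $R$ and $B_i$ as in Appendix~\ref{app:ub}. The hypothesis $k\ge C\omega$ ensures $r\ge r_0$ and $g\ge ck$.

Play $R$ together with at most $g$ items under test, padded to size $k$. For item $i$ return
\[
Y'=Y\cdot\1\big(\bar b\ge\tfrac12-3\gamma\big).
\]
This is observable. If $\bar b\ge\frac12-3\gamma$, then at most $(\frac12+3\gamma)r+g<m$ items beat $i$, so $i$ is listed. Thus $Y'=0$ when $i$ is not listed, and when $i$ is listed the feedback determines $b$.

The average of $q$ over $B_i$ is at least $z-2/r\ge\frac12-2\gamma$. Lemma~\ref{lem:key}(c) therefore gives $|Y'-Y|\le C(W')^{-s}$ at bandwidth $W'$. Also $|Y'|\le|Y|$. So Lemma~\ref{lem:cal} applies with $V=C(1+e^{CW^2/r}/W)$. Since $g$, $r$ and $m$ are all of order $k$, and $\Lambda=\omega^2/m$, this proves (a).

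\medskip
\textbf{Part (b).} By ignoring some of the feedback we may assume $\rho<\frac12$ and $m=\lceil\rho k\rceil$. Since $(1-\rho)^2<\frac12$, we can fix $\gamma\le\frac1{4L}$ with
\begin{equation}\label{eq:gamma}
(1-\rho+2\gamma)^2<\tfrac12-2\gamma .
\end{equation}
Put $k_0=k-m$, $k_1=\lceil(1-\gamma)k\rceil$ and $a=\gamma k$. The hypothesis $k\ge C\omega$ lets us assume that $k$ exceeds any fixed constant. In particular $k/3\le k_0<k_1$ and $a\ge200$. We construct a probe for $R=[n]$ that needs no preparation.

\emph{Step 1: a polynomial with a high-order zero that is close to $1$.} Let
\[
\mathcal R(w)=\frac{k_1}{k_1-w}\prod_{j=k_0}^{k_1-1}\frac{1+w/(j+2a)}{1-w/j},\qquad
p_1(u)=\frac1{2\pi\ii}\int_{\operatorname{Re}w=1}u^w\,\mathcal R(w)\frac{dw}w\quad(0<u\le1).
\]
The integrand is $O(|w|^{-2})$ in every right half-plane. Closing the contour to the right shows that $p_1$ is a real linear combination of $u^{k_0},\dots,u^{k_1}$.

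On $\operatorname{Re}w=1$, the $j$th factor of the product has modulus at most $\frac{|j+w|}{|j-w|}\le\frac{j+1}{j-1}$. The product is then at most $\frac{k_1(k_1-1)}{k_0(k_0-1)}\le C$. Hence $|p_1|\le Ck$ on $[0,1]$.

Now move the contour to $\operatorname{Re}w=-a$. This crosses the pole at $0$, whose residue is $1$. On the new line $|j+2a+w|=|j-w|$, so the product has modulus
\[
\prod_{j=k_0}^{k_1-1}\frac j{j+2a}\le\exp\Big(-2a\sum_{j=k_0}^{k_1-1}\frac1{j+2a}\Big)\le\Big(\frac{k_0+2a}{k_1+2a}\Big)^{2a}\le(1-\rho+2\gamma)^{2a}.
\]
By \eqref{eq:gamma}, for $u\in[\frac12-2\gamma,1]$,
\[
|p_1(u)-1|\le Ck\Big(\frac{(1-\rho+2\gamma)^2}u\Big)^a\le Ce^{-ck}.
\]

\emph{Step 2: a step function in the span \eqref{eq:span}.} Let $z$ be a valid level. Take $h$ from \eqref{eq:h} with $W=\gamma k/200$ and $M=\lceil2W\rceil$. Let $p_2$ be the Taylor polynomial of $h(u-z)$ at $z$ of degree $d-1$, where $d=\lceil100W\rceil$. By Lemma~\ref{lem:kernel}, its error on $[0,1]$ is at most $C(17W)^d/d!\le C2^{-d}$.

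The product $P=p_1p_2$ is divisible by $u^{k_0}$ and has degree at most $k-1$. Write $P(u)=\sum_{j=k_0}^{k-1}\pi_ju^j$. For $u\ge\frac12-2\gamma$, Step 1 gives $|P(u)-h(u-z)|\le Ce^{-ck}$. For smaller $u$ we have $u-z\le-\gamma$, so $|h(u-z)|\le Ck^{-\lambda}$ and $|P(u)|\le Ck^{1-\lambda}$. Altogether,
\begin{equation}\label{eq:P}
\sup_{u\in[0,1]}|P(u)-h(u-z)|\le Ck^{-s}.
\end{equation}
In particular $|P|\le C$ on $[0,1]$. Markov's inequality for polynomials gives $|P^{(j)}|\le C(2k^2)^j$ on $[0,1]$. Bernstein's growth bound gives $|P|\le C7^k$ on the complex unit circle, and hence $|\pi_j|\le C7^k$.

\emph{Step 3: the sample.} Let $r=n-1$. To sample item $i$, play it with a uniformly random set of $k-1$ other items. Let $K_i$ be the number of them that it beats, and return
\[
Y_i=\sum_{j=k_0}^{k-1}\pi_j\,\frac{j!\binom rj}{r^j}\cdot\frac{\binom{K_i}j}{\binom{k-1}j}.
\]
If $i$ is not listed, then $K_i<k_0$ and $Y_i=0$. If $i$ is listed, $K_i$ is known. So $Y_i$ is observable, and $|Y_i|\le e^{Ck}$.

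Condition on $X_i$ and let $v_l=F_l(X_i)$ for $l\ne i$. The last ratio in $Y_i$ has conditional mean $\binom rj^{-1}\sum_{|I|=j}\prod_{l\in I}v_l$. Therefore
\[
\E[Y_i\mid X_i]=\Big[\prod_{l\ne i}\Big(1+\frac{v_l}r\partial\Big)P\Big](0).
\]
Apply \eqref{eq:exp} to $P$, and use \eqref{eq:cj} and \eqref{eq:num} with $y=4ek^4/r$. The conditional mean differs from $P(\bar v)$ by at most $Ck^4/n$. Moreover $|\bar v-\bar F_{[n]}(X_i)|\le1/n$, which changes $P$ by at most $Ck^2/n$. Since $n\ge k^{s+4}$, \eqref{eq:P} gives
\[
|\E Y_i-\E h(U)|\le Ck^{-s},\qquad\text{where } U=\bar F_{[n]}(X_i)-z.
\]
As in Appendix~\ref{app:key}, $U$ has a density with bounded $C^{s-1}$ norm on $(-u_0,u_0)$. The argument given there for $\psi=h-H$ uses nothing else about $U$. It shows that $|\E h(U)-\Pr(X_i>t_{[n]}(z))|\le CW^{-s}\le Ck^{-s}$.

We have built a $(Ck^{-s},e^{Ck},1)$-probe. When $k\ge C\omega$ its bias is small enough for Lemma~\ref{lem:search}, which proves (b). \qed

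\subsection{Proof of Theorem~\ref{thm:fixlb}}\label{app:fixlb}

Both parts use Lemma~\ref{lem:change}, with $k$ as the only permitted size.

\textbf{Part (a).} Let $b=\frac12(\frac12-\rho)$. Fix a smooth function $\phi_0$ supported in $[\frac12-b,\frac12+b]$, with $\int\phi_0=0$ and $\int_{1/2}^1\phi_0=1$. Then $\phi=\epsilon\phi_0$ is admissible for $\epsilon\le\epsilon_0$.

On the support of $\phi$ we have $1-u\ge\rho+b$, whereas $m-1\le\rho(k-1)$. By \eqref{eq:pos} and Hoeffding's inequality,
\[
\frac1k\sum_{p\le m}|D_{k,p}|\le\int_0^1|\phi(u)|\Pr\big(\mathrm{Bin}(k-1,1-u)\le m-1\big)\,du\le C\epsilon\,e^{-2b^2k}.
\]
By \eqref{eq:chi}, $k\chi_k\le Ck^2\epsilon^2e^{-4b^2k}\le C\epsilon^2e^{-ck}$. Lemma~\ref{lem:change} gives the claim.

\medskip
\textbf{Part (b).} We construct an admissible $\phi$ that is orthogonal to the span \eqref{eq:span}. Then $\chi_k=0$, and Lemma~\ref{lem:change} finishes the proof. Any bounded range of $k$ is covered by the first part of Appendix~\ref{app:lb} after decreasing $\epsilon_0$, so we may assume that $k$ is large.

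Put $b=\ln2-2\ln\frac1{1-\rho}$. This is positive exactly because $\rho<1-1/\sqrt2$. Let
\[
\tau=2\sum_{j=k-m+1}^k\frac1j\le2\ln\frac k{k-m}\le\ln2-b .
\]
Fix a smooth function $\psi_*$ supported in $[-b/2,b/2]$ with $\psi_*(0)=1$. Let $\psi_0(y)=\psi_*(y-\ln2+\tau)$, which is supported in $(0,\infty)$. Obtain $\psi$ from $\psi_0$ by applying, for $j=k-m+1,\dots,k$, the operator
\[
f(y)\ \longmapsto\ 2j\int_0^ye^{-j(y-x)}f(x)\,dx-f(y).
\]
The function $\psi$ is smooth, vanishes for $y\le b/2$, and decays exponentially. Its Laplace transform is
\begin{equation}\label{eq:laplace}
\hat\psi(w)=\int_0^\infty\psi(y)e^{-wy}\,dy=\hat\psi_0(w)\prod_{j=k-m+1}^k\frac{j-w}{j+w}.
\end{equation}
At $w=\ii x$ the product has modulus one and equals $\exp(-2\ii\sum_j\arctan(x/j))$. Fourier inversion has two consequences.

First, $\|\psi^{(l)}\|_\infty\le\frac1{2\pi}\int|x|^l|\hat\psi_0(\ii x)|\,dx\le C$ for $l\le s$, uniformly in $k$ and $m$.

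Second, the operators act almost as a shift by $\tau$. We have
\[
\Big|2\sum_j\arctan\frac xj-\tau x\Big|\le\frac23|x|^3\sum_jj^{-3}\le\frac{C|x|^3}{k^2},
\]
so $|\psi(y)-\psi_0(y-\tau)|\le C/k^2$ for all $y$. In particular $\psi(\ln2)\ge\frac12$ for large $k$.

Now set $G(u)=u\,\psi(-\ln u)$ and $\phi=-\alpha G'$. Since $G'(u)=(\psi-\psi')(-\ln u)$, the size and derivative conditions hold for a constant $\alpha>0$ that does not depend on $k$ or $m$. We have $G(0+)=G(1)=0$, so
\[
\int_0^1\phi=0,\qquad\int_{1/2}^1\phi=\alpha\,G(\tfrac12)\ge\frac\alpha4 .
\]
Thus $\phi$ is admissible for every $\epsilon\le\alpha/4$. Finally, for $k-m\le j\le k-1$, integration by parts and \eqref{eq:laplace} give
\[
\int_0^1\phi(u)u^j\,du=\alpha j\int_0^1G(u)u^{j-1}\,du=\alpha j\,\hat\psi(j+1)=0 .
\]
So $\phi$ is orthogonal to the span \eqref{eq:span}, as required. \qed

\end{document}
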